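\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\Hp}{\mathbb{H}^2}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A maximum principle for non-zero sum games of forward-backward delayed equations with unobserved square-root noise and absorbing boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a non-zero sum game under partial information for an anticipated forward-backward stochastic differential delayed equation. Some state components are nonnegative and carry square-root noise of controlled intensity. Their drift may vanish at zero, so they can be absorbed and later restarted by the players. We assume that the square-root noise is independent of the players' information and of the random data, that it is averaged out in the backward equation, and that the remaining diffusion coefficient has a block structure. The state need not be differentiable in the control, even in $L^1$, and the maximum principle with the usual adjoint equation is false. We prove a maximum principle whose adjoint process is the unique solution of a system of linear backward equations along auxiliary trajectories with additional immigration. For convex control domains it contains Zhuang's necessary condition, and it is sufficient if each payoff is concave in the player's own control. If the square-root noise is the only controlled noise, we obtain a global condition for arbitrary control domains with $C^1$ data. A pension fund problem illustrates the results.
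\end{abstract}

\section{Introduction}

Since the work of Pardoux and Peng \cite{PP}, backward stochastic differential equations (BSDEs) have served in control theory both as adjoint equations and as models of recursive utility. Peng proved the maximum principle for non-convex control domains and controlled diffusion \cite{Peng90}, and a local one for forward-backward systems \cite{Peng93}. Hu \cite{Hu} obtained the global principle for recursive utilities.

When the state equation has a delay, its adjoint is an anticipated BSDE; see Peng and Yang \cite{PY} and Chen and Wu \cite{CW}. Huang and Shi \cite{HS} treated coupled forward-backward delayed systems with uncontrolled diffusion. Global principles with controlled diffusion were proved by Meng, Shi, Wang and Zhang \cite{MSWZ} for forward delayed systems, and recently by Li \cite{Li} for forward-backward ones.

For games under partial information, Zhuang \cite[Theorem 3.1]{Z} proved that every Nash equilibrium of an anticipated forward-backward stochastic differential delayed equation (AFBSDDE) satisfies a conditional variational inequality for the Hamiltonian. That theorem requires convex control domains and coefficients with bounded continuous derivatives. Partially observed games and Volterra games are studied in \cite{XZZ} and \cite{YG}.

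In these works the diffusion coefficient is Lipschitz in the state. The same is true of the non-smooth principles of Bahlali, Djehiche and Mezerdi \cite{BDM} and of Menoukeu-Pamen and Tangpi \cite{MT}. This excludes the noise $\sqrt{x}\,d\beta$, which describes the fluctuation of a sum of many independent risks, as in a population or a pool of insurance contracts. The difficulty is greatest when zero is absorbing. An inflow of size $\epsilon$ into an empty state then produces an excursion of size one with probability of order $\epsilon$. This has a first order effect on the payoff which linearization along the reference trajectory does not detect.

We extend the necessary condition of \cite{Z} to this situation. To our knowledge, no maximum principle was available for it. The paper differs from the works above in three respects. First, it allows square-root noise of controlled intensity, with a drift that is merely nonnegative at the boundary. Second, it shows that the usual adjoint equation then gives a false condition, and replaces it by a uniquely solvable system that gives the exact derivative of the payoff. Third, if only the square-root noise is controlled in the diffusion, it gives a condition of Peng's type for arbitrary control domains without second derivatives of the data.

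The new noise is subject to three restrictions. It is independent of the players' information and of the random data; without such a hypothesis the payoff need not be differentiable (Proposition \ref{counter}). It is averaged out in the backward equation. Finally, the components that carry it interact with each other and with the remaining ones only through the drift. All three restrictions are void in the setting of \cite{Z}. We do not treat non-convex domains together with a controlled Lipschitz diffusion, so our results do not contain those of \cite{Peng90,MSWZ,Li}.

The construction rests on a known fact: differentiating a degenerate Kolmogorov equation changes its drift. Ethier \cite{Eth} used this for diffusions of population genetics. For squared Bessel processes it raises the dimension by two, and Altman \cite{Alt} relates this shift to the derivative of the flow and to a change of measure. We carry the idea over to coupled, controlled, non-Markovian systems with delay. We also use the test functions of Yamada and Watanabe \cite{YW} and the chattering method of relaxed control \cite{ENJ}.

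Section 2 formulates the game and proves well-posedness and stability. Section 3 constructs the adjoint system and proves the necessary and the sufficient conditions. Section 4 shows in an explicit case that the classical condition fails. Section 5 treats a pension fund.

\section{Preliminary results}

Fix $0<\delta<T$ and an integer $K\ge0$. Let $W$ and $\beta=(\beta_1,\dots,\beta_K)$ be independent Brownian motions on the canonical space. Here $W$ is $d$-dimensional and stands for the pair $(W,\bar W)$ of \cite{Z}. Let $(\F_t)$ and $(\W_t)$ be the augmented filtrations of $(W,\beta)$ and of $W$. We write $\E_t=\E[\,\cdot\,|\F_t]$ and $\hat a(t)=\E[a(t)|\W_t]$, and $\tau$ denotes transposition. The space $\Sp$ consists of the continuous adapted processes with $\E\sup_t|a(t)|^2<\infty$, and $\Hp$ of the progressive processes with $\|a\|^2=\E\int_0^T|a|^2dt<\infty$. Convergence in measure refers to $dt\otimes d\PP$. Constants $C$ may change from line to line.

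Delayed SDEs and anticipated BSDEs with Lipschitz coefficients are uniquely solvable in $L^2$, with the usual stability estimates \cite{CW,PY}. We also need an $L^r$ estimate for $1<r\le2$. Suppose that on $[t_0,T]$
\[
-dY=\{F+AZ+\E_t[(A'Z)(t+\delta)]\}dt-Z\,dW-\bar Z\,d\beta ,
\]
where $A,A'$ are bounded and $Z=0$ after $T$. Whenever the left side below is finite,
\begin{equation}\label{Lr}
\E\Big[\sup_{t_0\le t\le T}|Y|^r+\Big(\int_{t_0}^T(|Z|^2+|\bar Z|^2)dt\Big)^{r/2}\Big]
\le C\,\E\Big[|Y(T)|^r+\int_{t_0}^T|F|^rdt\Big].
\end{equation}
For $A'=0$ this follows from \cite[Proposition 3.2]{BDHPS}. The general case follows on successive intervals of length $\delta$ from the dual Doob inequality $\|\int\E_t|a(t)|dt\|_{L^r}\le r\|\int|a(t)|dt\|_{L^r}$. In particular, $(Y,Z)\in\Sp\times\Hp$ depends continuously on $(Y(T),F)\in L^2\times\Hp$, and on uniformly bounded $(A,A')$ under convergence in measure.

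The forward state is $x=(x_0,x_1,\dots,x_K)\in D=\R^n\times[0,\infty)^K$, where the block $x_0\in\R^n$ may be absent. With $v=(v_1,v_2)$, we consider the AFBSDDE
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dx_0&=b_0(t,x,x_\delta,v)dt+\sigma_0(t,x_0,x_{0,\delta},v)dW,\\
dx_j&=b_j(t,x,x_\delta,v)dt+\sigma_j(t,x_j,v)dW+\sqrt{c_j(t,v)x_j}\,d\beta_j,\qquad 1\le j\le K,\\
-dy&=\E[f(t,x,y,z,y_{\delta^+},v)|\W_t]\,dt-z\,dW,\\
x&=\xi\ \text{on }[-\delta,0],\qquad y(T)=\E[G(x(T))|\W_T],\qquad y=\varphi\ \text{on }(T,T+\delta].
\end{aligned}\right.
\end{equation}
Here $x_\delta(t)=x(t-\delta)$, the pair $(y,z)\in\R^m\times\R^{m\times d}$ is $\W_t$-adapted, and $y_{\delta^+}(t)=\E[y(t+\delta)|\W_t]$. The path $\xi$ is deterministic, continuous and $D$-valued, and $\varphi$ is $\W_t$-adapted and square integrable. We write $b,\sigma$ for the collections of all blocks. All coefficients, including those of the payoffs below, are $\W_t$-progressive, and terminal ones are $\W_T$-measurable.

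Player $i$ has a filtration $\G^i_t\subseteq\W_t$ and a nonempty control domain $U_i\subseteq\R^{d_i}$. The admissible set $\mathcal U_i$ consists of the $U_i$-valued $\G^i_t$-progressive processes in $\Hp$. The following assumptions are imposed for $v$ in the convex hull of $U_1\times U_2$.

\medskip\noindent\textbf{H1.} The functions $b,\sigma,c_j,f,G$ are defined on the whole Euclidean spaces and are $C^1$ in the state and control variables, with bounded derivatives. Their values at the zero state and one fixed $v$ are square integrable. Each $c_j$ lies between two positive constants.

\medskip\noindent\textbf{H2.} For $j\ge1$ and $x,x_\delta\in D$, we have $|\partial_v\sigma_j|\le Cx_j$. If $x_j=0$, then $b_j\ge0$ and $\sigma_j=0$.

\medskip
Thus $b_j\ge-Cx_j$ and $|\sigma_j|\le Cx_j$ on $D$ for $j\ge1$.

We embed the forward equation in a larger family. A \emph{schedule} is a Borel map $\iota:[0,T]\to\{0,\dots,K\}$, and the distance between two schedules is $\mathrm{Leb}\{\iota\ne\iota'\}$. For $0<\eta\le1$ put
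\[
s_\eta(x)=\frac{x}{\sqrt{|x|+\eta}},\qquad \kappa_\eta=s_\eta s_\eta',\qquad \mu_\eta=\big(\log(1+1/\eta)\big)^{-1/2}.
\]
For $\eta=0$ put $s_0(x)=\sqrt x$, $\kappa_0\equiv\frac12$ and $\mu_0=0$. For $x\ge0$ and $\eta>0$,
\begin{equation}\label{seta}
0\le\sqrt x-s_\eta(x)\le\sqrt\eta,\qquad 0\le s_\eta'(x)\le(x+\eta)^{-1/2},\qquad 1-2\kappa_\eta(x)=\frac{\eta^2}{(x+\eta)^2}.
\end{equation}
Let $x^{\eta,\iota,v}$ solve the forward part of \eqref{sys} with the equations for $j\ge1$ replaced by
\begin{equation}\label{aux}
dx_j=\big[b_j+\mu_\eta+\one_{\{\iota(t)=j\}}c_j\kappa_\eta(x_j)\big]dt+\sigma_j\,dW+\sqrt{c_j}\,s_\eta(x_j)\,d\beta_j .
\end{equation}
For $\eta=0$, component $j\ge1$ receives additional immigration at rate $c_j/2$ while $\iota(t)=j$. The true state corresponds to $\eta=0$ and $\iota\equiv0$.

\begin{lem}\label{occ}
Let H1 and H2 hold and let $\eta>0$. Then $x=x^{\eta,\iota,v}$ exists, is unique and takes values in $D$. With $C$ independent of $\eta,\iota,v$,
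\[
\E\sup_t|x|^2\le C(1+\|v\|^2),\qquad \E\int_0^T\frac{\eta^2}{(x_j+\eta)^2}\,dt\le C\mu_\eta\quad(j\ge1).
\]
\end{lem}

\begin{proof}
The coefficients are Lipschitz, with linear growth uniform in $\eta$. This gives existence, uniqueness and the first bound. Now solve the equation with $x,x_\delta$ replaced in $b$ by their projections on $D$. On $\{x_j<0\}$ the drift of $x_j$ is at least $-C|x_j|$ and its diffusion coefficient is bounded by $C|x_j|$. Gronwall's inequality gives $\E(x_j^-)^2=0$. So this solution stays in $D$ and equals $x$.

Put $L=\mu_\eta^{-2}$, $\psi(a)=(1-L^{-1}\log(1+a/\eta))^+$ and $\phi(a)=\int_0^a\psi$. The function $\psi$ vanishes for $a\ge1$ and is at most $L^{-1}\log(1/a)$ on $(0,1)$. Hence $\phi(a)$, $a\psi(a)$ and $a|\psi'(a)|$ are at most $1/L$. It\^o's formula for $\phi(x_j)$, with $b_j\ge-Cx_j$, $|\sigma_j|\le Cx_j$ and $\kappa_\eta\ge0$, gives
\[
\mu_\eta\,\E\int_0^T\psi(x_j)dt\le C/L .
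\]
Finally, $(1+a/\eta)^{-2}\le\psi(a)+L^{-1}(1+a/\eta)^{-2}\log(1+a/\eta)\le\psi(a)+1/L$.
\end{proof}

\begin{theorem}\label{wp}
Let H1 and H2 hold. For each schedule and each admissible $v$ there is a unique $D$-valued solution $x^{0,\iota,v}\in\Sp$. In particular, \eqref{sys} has a unique solution in $\Sp\times\Sp\times\Hp$. Moreover,
\begin{equation}\label{stab}
\E\sup_t|x^{\eta,\iota,v}-x^{\eta',\iota',v'}|^2\to0
\quad\text{as}\quad \eta+\eta'+\|v-v'\|+\mathrm{Leb}\{\iota\ne\iota'\}\to0,
\end{equation}
uniformly over schedules and over bounded sets of controls in $\Hp$.
\end{theorem}

\begin{proof}
Take any two solutions $x,x'$ as in \eqref{stab} and put $e=x-x'$. For $0<\epsilon<1$ choose a Yamada--Watanabe function $\phi\in C^2(\R)$ with
\[
|a|-\epsilon\le\phi(a)\le|a|,\qquad|\phi'|\le1,\qquad0\le\phi''(a)\le\epsilon|a|^{-1}\one_{\{|a|\le\epsilon\}},\qquad\phi''\le C_\epsilon .
\]
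Set
\begin{align*}
R_1&=|v-v'|+\mu_\eta+\mu_{\eta'}+\one_{\{\iota\ne\iota'\}}+\sum_{j\ge1}\big(1-\kappa_\eta(x_j)-\kappa_{\eta'}(x'_j)\big),\\
R_2&=\eta+\eta'+|v-v'|^2+|x||v-v'| .
\end{align*}
By Lemma \ref{occ}, $\E\int_0^T(R_1+R_2)dt\to0$ with the stated uniformity. The drift of $e$ is bounded by $C(|e|+|e_\delta|+R_1)$. The squared diffusion coefficient of $e_j$ is bounded by $C(|e_j|+|e_j|^2+R_2)$ for $j\ge1$, and that of $e_0$ by $C_0(|e_0|^2+|e_{0,\delta}|^2+R_2)$. Put
\[
M(t)=\Big(\epsilon^2+|e_0(t)|^2+C_0\int_{t-\delta}^t|e_0(s)|^2ds\Big)^{1/2},\qquad V=M+\sum_{j\ge1}\phi(e_j).
\]
In the drift of $M^2$, the derivative of the integral cancels $C_0|e_{0,\delta}|^2$. Since the square root is concave, the drift of $V$ is at most $C(\epsilon+M+|e|+|e_\delta|+R_1)+C_\epsilon R_2$. Also $M+|e|\le C(V+K\epsilon)$. Gronwall's inequality yields
\[
\sup_t\E|e(t)|\le C\epsilon+C_\epsilon\E\int_0^T(R_1+R_2)dt .
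\]
Hence $\sup_t\E|e(t)|\to0$. This includes uniqueness.

To pass to $L^2$, let $\bar x^v$ solve the Lipschitz equation $d\bar x=b\,dt+\sigma\,dW$ with initial path $\xi$. The additional drift in \eqref{aux} is bounded, and the additional martingale has quadratic variation at most $C\int|x|dt$. Therefore $\E\sup_t|x-\bar x^v|^4\le C(1+\E\sup_t|x|^2)$, and likewise for $x'$. Also $\bar x^v-\bar x^{v'}\to0$ in $\Sp$. Interpolation between $L^1$ and $L^4$ gives $\sup_t\E|e(t)|^2\to0$, and Doob's inequality gives \eqref{stab}.

Thus $x^{\eta,\iota,v}$ is Cauchy in $\Sp$ as $\eta\downarrow0$. By \eqref{seta} and Lemma \ref{occ}, its limit solves the equation with $\eta=0$. Given $x$, the backward equation is a Lipschitz anticipated BSDE in the filtration $(\W_t)$.
\end{proof}

Player $i$ maximizes
\[
J_i(v)=\E\Big[\int_0^Tl_i(t,x,y,z,v)dt+\Phi_i(x(T))\Big]+\gamma_i(y(0)).
\]
As $y(0)$ is deterministic, we may take $\gamma_i$ deterministic.

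\medskip\noindent\textbf{H3.} The functions $l_i,\Phi_i,\gamma_i$ are $C^1$ and are integrable at the zero state and one fixed $v$. For some $\varpi\in\Hp$, their derivatives are bounded by $\varpi(t)+C(|x|+|y|+|z|+|v|)$, $C(1+|x|)$ and $C(1+|y|)$ respectively.

\medskip
Let $J_i^\eta(v)$ be the payoff computed from $x^{\eta,0,v}$. By Theorem \ref{wp} and the estimates for the backward equation, $J_i$ is continuous on $\mathcal U_1\times\mathcal U_2$, and $J_i^\eta\to J_i$ uniformly on bounded subsets. An admissible pair $u=(u_1,u_2)$ is a \emph{Nash equilibrium point} if
\[
J_1(u)=\sup_{v_1\in\mathcal U_1}J_1(v_1,u_2),\qquad J_2(u)=\sup_{v_2\in\mathcal U_2}J_2(u_1,v_2).
\]

\section{Maximum principle}

Assume H1--H3 throughout this section. Fix a player and drop the index $i$ from the payoff. Fix also an admissible pair $u$ and $\eta\in[0,1]$. Write $x^\iota=x^{\eta,\iota,u}$, and let $(x,y,z)$ be the trajectory for $\iota\equiv0$. Coefficients are evaluated along $(x,y,z,u)$ unless stated otherwise.

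The adjoint of the backward equation has the usual form:
\begin{equation}\label{p}
\left\{\begin{aligned}
dp&=\big[\hat f_y^\tau p+(\hat f_{y_{\delta^+}}^\tau p)(t-\delta)-\hat l_y\big]dt+\big[\hat f_z^\tau p-\hat l_z\big]dW,\\
p(0)&=-\gamma_y(y(0)),\qquad p=0\ \text{on }[-\delta,0).
\end{aligned}\right.
\end{equation}
Its solution is $\W_t$-adapted and belongs to $\Sp$.

A superscript $\iota$ on a coefficient means that $x,x_\delta$ are replaced by $x^\iota,x^\iota_\delta$, while $y,z,u$ are kept. Let $\iota[t,j]$ be the schedule equal to $\iota$ on $[0,t)$ and to $j$ on $[t,T]$. The adjoint of the forward equation is the following system, indexed by schedules:
\begin{equation}\label{adj}
\left\{\begin{aligned}
F^\iota(t)&=l_x^\iota-(f_x^\iota)^\tau p+(b_x^\iota)^\tau q^\iota(t)+\E_t\big[(b_{x_\delta}^\tau q)^{\iota[t,0]}(t+\delta)\big],\\
-dY^\iota&=\big\{F^\iota+(\sigma_x^\iota)^\tau Z^\iota+\E_t\big[(\sigma_{x_\delta}^\tau Z)^\iota(t+\delta)\big]\big\}dt-Z^\iota dW-\bar Z^\iota d\beta,\\
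Y^\iota(T)&=\Phi_x(x^\iota(T))-G_x^\tau(x^\iota(T))\,p(T),\\
q_j^\iota(t)&=Y_j^{\iota[t,j]}(t),\qquad0\le j\le K .
\end{aligned}\right.
\end{equation}
Terms evaluated after $T$ are zero. By the structure of $\sigma$, the equation for $Y^\iota$ splits into its $K+1$ blocks once $F^\iota$ is given. No derivative of the square root occurs in \eqref{adj}. Instead, for $j\ge1$, the marginal value of $x_j$ at time $t$ is computed along a trajectory in which $x_j$ receives immigration from time $t$ on.

Let $\mathcal Q$ be the space of families $q^\iota(t)\in L^2(\F_t)$ that are bounded and continuous in $(t,\iota)$ as maps into $L^2$. For such a family, $t\mapsto x^{\iota[t,0]}(t+\delta)$ and $t\mapsto q^{\iota[t,0]}(t+\delta)$ are $L^2$-continuous on $[0,T-\delta]$. So $F^\iota$ is a well-defined element of $\Hp$. We write $q,F,Z$ for the processes with $\iota\equiv0$.

We call $(\eta_n,u^n)$ an \emph{approximating sequence} if $0<\eta_n\to0$ and the admissible pairs $u^n$ converge to $u$ in $\Hp$. Objects built from $(\eta_n,u^n)$ carry a superscript $n$.

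\begin{lem}\label{ex}
System \eqref{adj} has a unique solution with $(q^\iota)\in\mathcal Q$. Along an approximating sequence, $q^n(t)$ is bounded in $L^2$ uniformly in $n,t$ and converges in $L^2$ for each $t$. Moreover $(F^n,Z^n)$ converges in $\Hp$. The limits are the processes $q,F,Z$ associated with $(0,u)$.
\end{lem}

\begin{proof}
Given a family in $\mathcal Q$, define $F^\iota$ and $Y^\iota$ by the first three lines of \eqref{adj}, and a new family $\mathcal Tq$ by the last. The map $\iota\mapsto x^\iota\in\Sp$ is bounded and continuous, by Theorem \ref{wp} if $\eta=0$ and by the Lipschitz estimates otherwise. By H1, H3 and Vitali's theorem, $\iota\mapsto(Y^\iota(T),F^\iota)\in L^2\times\Hp$ is bounded and continuous. By \eqref{Lr}, so is $\iota\mapsto Y^\iota\in\Sp$. Hence $\mathcal Tq\in\mathcal Q$.

Put $N_r(q;t)=\sup_\iota\sup_{s\ge t}\E|q^\iota(s)|^r$. Estimate \eqref{Lr} gives
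\begin{equation}\label{contr}
N_r(\mathcal Tq-\mathcal Tq';t)\le C\int_t^TN_r(q-q';s)\,ds,\qquad1<r\le2,
\end{equation}
with $C$ independent of $\eta$ and $u$. Taking $r=2$, we obtain a unique fixed point. The Picard iterates started at zero converge to it uniformly in $t,\iota,\eta$ and in $u$ ranging over a bounded set.

Along an approximating sequence, $x^{n,\iota}\to x^\iota$ in $\Sp$ for every $\iota$, and so $(y^n,z^n,p^n)\to(y,z,p)$ in $\Sp\times\Hp\times\Sp$. For each $\iota$ the terminal values in \eqref{adj} therefore converge in $L^2$, the terms $l_x^\iota-(f_x^\iota)^\tau p$ converge in $\Hp$, and the bounded coefficients converge in measure. By induction and dominated convergence in time, each Picard iterate converges in $L^2$ at every $(t,\iota)$. By uniformity, so do the fixed points. The convergence of $F^n$, and then of $Z^n$, follows in the same way.
\end{proof}

For $\eta>0$ the classical adjoint equation is
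\begin{equation}\label{class}
\begin{aligned}
-d\tilde q={}&\Big\{l_x-f_x^\tau p+b_x^\tau\tilde q+\sigma_x^\tau\tilde k+\E_t\big[(b_{x_\delta}^\tau\tilde q+\sigma_{x_\delta}^\tau\tilde k)(t+\delta)\big]
+\sum_{j\ge1}\sqrt{c_j}\,s_\eta'(x_j)\tilde h_{jj}\,\mathbf e_j\Big\}dt\\
&-\tilde k\,dW-\tilde h\,d\beta,\qquad\qquad\tilde q(T)=\Phi_x-G_x^\tau p(T),
\end{aligned}
\end{equation}
where $\mathbf e_j$ is the unit vector of the coordinate $x_j$. Its coefficients are bounded, so it has a unique solution in $\Sp\times\Hp\times\Hp$.

\begin{lem}\label{shift}
If $\eta>0$, then $\tilde q=q$ and $\tilde k_0=Z_0$.
\end{lem}

\begin{proof}
For a schedule $\iota$ define the map
\[
S^\iota(W,\beta)=\Big(W,\ \beta+\int_0^\cdot a^\iota ds\Big),\qquad a^\iota_j=\one_{\{\iota=j\}}\sqrt{c_j}\,s_\eta'(x_j^\iota).
\]
The process $a^\iota$ is bounded uniformly in $\iota$. By Girsanov's theorem, $S^\iota$ is a Brownian motion under an equivalent measure. So composition with $S^\iota$ respects null sets and stochastic integrals, and it fixes $\W_T$-measurable variables. By H\"older's inequality, $\|\zeta\circ S^\iota\|_{L^{3/2}}\le C_\eta\|\zeta\|_{L^2}$. The processes $x\circ S^\iota$ and $x^\iota$ solve the same Lipschitz equation driven by $S^\iota$, so they coincide.

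The map $S^{\iota[t,0]}$ agrees with $S^\iota$ up to time $t$ and leaves later increments unchanged. Integrating over these increments gives
\begin{equation}\label{ce}
(\E_t\zeta)\circ S^\iota=\E_t[\zeta\circ S^{\iota[t,0]}],\qquad\zeta\in L^2.
\end{equation}

Put $\tilde q^\iota=\tilde q\circ S^\iota$. By adaptedness, $\tilde q^\iota(t)=\tilde q^{\iota[t,j]}(t)$. Compose block $j$ of \eqref{class} with $S^{\iota[t,j]}$ and restrict it to $[t,T]$. If $j\ge1$, the drift added to $\beta_j$ cancels the term $\sqrt{c_j}s_\eta'(x_j)\tilde h_{jj}$. If $j=0$, there is no such term and no drift is added on $[t,T]$. In both cases \eqref{ce} turns the result into block $j$ of the backward equation in \eqref{adj}, with $F$ formed from the family $(\tilde q^\iota)$.

This family is bounded in $L^{3/2}$, and the composed solutions have the integrability needed for \eqref{Lr} with $r=3/2$. As in \eqref{contr}, the bounded function $N(t)=N_{3/2}(q-\tilde q;t)$ satisfies $N(t)\le C\int_t^TN(s)ds$. Hence it vanishes. Block $0$ with $\iota\equiv0$ now gives $\tilde k_0=Z_0$.
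\end{proof}

From now on, objects without a superscript $n$ refer to $\eta=0$. Put $k_0=Z_0$ and $\chi(a)=a/(1+a)$. The next lemma shows that the classical equation remains valid away from the boundary, and so defines the other martingale integrands.

\begin{lem}\label{kh}
For each $j\ge1$ there is a unique pair $(k_j,h_j)$ that vanishes on $\{x_j=0\}$, satisfies $\sqrt{\chi(x_j)}\,(k_j,h_j)\in\Hp$, and is such that
\begin{equation}\label{off}
-dq_j=\Big[F_j+\partial_{x_j}\sigma_j\cdot k_j+\frac{\sqrt{c_j}}{2\sqrt{x_j}}\,h_{jj}\Big]dt-k_j\,dW-h_j\,d\beta\qquad\text{on }\{x_j>0\}.
\end{equation}
This means that for every $\phi\in C_c^\infty(0,\infty)$ the process $\phi(x_j)q_j$ has the It\^o decomposition given by \eqref{off} and the product rule. Along an approximating sequence, weakly in $\Hp$,
\begin{equation}\label{weak}
\one_{\{x_j>0\}}\sqrt{\chi(x_j^n)}\,\tilde k_j^n\rightharpoonup\sqrt{\chi(x_j)}\,k_j,\qquad
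\sqrt{\chi(x_j^n)}\,\tilde h_{jj}^n\rightharpoonup\sqrt{\chi(x_j)}\,h_{jj}.
\end{equation}
\end{lem}

\begin{proof}
Uniqueness follows from that of the martingale part of $\phi(x_j)q_j$. Fix an approximating sequence. Let $\LL^n\phi$ and $\LL\phi$ denote the drifts of $\phi(x_j^n)$ and $\phi(x_j)$.

\emph{Step 1: a uniform bound.} By H2 and \eqref{seta}, along $x_j^n$ we have
\[
\LL^n\chi\ge-C,\qquad \chi+\chi s_{\eta_n}'+\chi'\,(|\sigma_j^n|+s_{\eta_n})\le C\sqrt\chi .
\]
By \eqref{class}, Lemma \ref{shift} and Young's inequality, the drift of $\chi(x_j^n)(q_j^n)^2$ is therefore at least
\[
\tfrac12\chi(x_j^n)\big(|\tilde k_j^n|^2+|\tilde h_j^n|^2\big)-C\big(|q_j^n|^2+|F_j^n|^2\big).
\]
Localize and take expectations, using $q^n\in\Sp$. Lemma \ref{ex} shows that $\sqrt{\chi(x_j^n)}(\tilde k_j^n,\tilde h_j^n)$ is bounded in $\Hp$. Let $(\Lambda,\bar\Lambda)$ be the weak limit of a subsequence.

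\emph{Step 2: passage to the limit.} Let $\phi$ be smooth on $[0,\infty)$, with compact support and $\phi(0)=0$. In the drift of $\phi(x_j^n)q_j^n$, the coefficient of $\sqrt{\chi(x_j^n)}\,\tilde h_{jj}^n$ is
\[
\sqrt{c_j^n}\;\frac{\phi's_{\eta_n}-\phi s_{\eta_n}'}{\sqrt\chi}
=\sqrt{c_j^n(1+x_j^n)\lambda_n}\,\Big(\phi'-\Big(1-\frac{\lambda_n}2\Big)\frac{\phi}{x_j^n}\Big),
\qquad\lambda_n=\frac{x_j^n}{x_j^n+\eta_n}.
\]
By Lemma \ref{occ}, $\lambda_n\to1$ in measure. So this coefficient is bounded and converges in measure. The same holds for the other coefficients of the weighted integrands, which are $O(\sqrt{x_j^n})$. The remaining drift terms converge in $L^1(dt\otimes d\PP)$, and the remaining martingale integrands converge in $\Hp$. Passing to the limit in integral form, we get
\begin{equation}\label{lim}
\begin{aligned}
d(\phi q_j)={}&\Big\{q_j\LL\phi-\phi F_j+\frac{\phi'\sigma_j-\phi\,\partial_{x_j}\sigma_j}{\sqrt\chi}\cdot\Lambda
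+\sqrt{c_j(1+x_j)}\Big(\phi'-\frac{\phi}{2x_j}\Big)\bar\Lambda_j\Big\}dt\\
&+\frac{\phi}{\sqrt\chi}\big(\Lambda\,dW+\bar\Lambda\,d\beta\big)+\phi'q_j\big(\sigma_j\,dW+\sqrt{c_jx_j}\,d\beta_j\big).
\end{aligned}
\end{equation}
Here $\phi,\chi$ are evaluated at $x_j$, and quotients are extended by continuity at zero. Taking $\phi$ supported in $(0,\infty)$ proves \eqref{off} with $(k_j,h_j)=\one_{\{x_j>0\}}(\Lambda,\bar\Lambda)/\sqrt{\chi(x_j)}$.

\emph{Step 3: the boundary.} Let $\vartheta$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\phi_N(a)=a\,\vartheta(N^{-1}\log a)$. As $N\to\infty$, the supports shrink to $\{0\}$, the functions $\phi_N'$ and $\phi_N(a)/a$ converge boundedly to $\one_{\{0\}}$, and $a\phi_N''(a)\to0$ uniformly. Hence $\LL\phi_N\to b_j\one_{\{x_j=0\}}$ in $\Hp$. It\^o's formula for $\phi_N(x_j)$ shows that this limit is zero. Now \eqref{lim} with $\phi=\phi_N$ gives in the limit
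\[
\int_0^t\sqrt{c_j}\,\bar\Lambda_j\one_{\{x_j=0\}}ds=0\qquad\text{for all }t.
\]
So $\bar\Lambda_j=0$ on $\{x_j=0\}$. Every weak limit point in \eqref{weak} is thus identified.
\end{proof}

For $j\ge1$ put
\[
P_j(t)=\one_{\{x_j(t)>0\}}\frac{h_{jj}(t)}{\sqrt{c_j(t,u(t))\,x_j(t)}} .
\]
This process plays the part of Peng's second order adjoint. Along the trajectory of $u$, define the Hamiltonian
\begin{equation}\label{H}
\begin{aligned}
H(t,v)={}&\langle q,b(t,x,x_\delta,v)\rangle+\langle k,\sigma(t,x,x_\delta,v)\rangle+\frac12\sum_{j\ge1}P_j\,c_j(t,v)\,x_j\\
&-\langle p,f(t,x,y,z,y_{\delta^+},v)\rangle+l(t,x,y,z,v).
\end{aligned}
\end{equation}
By H1--H3 and Lemma \ref{kh}, $H_v(t,u(t))$ is integrable with respect to $dt\otimes d\PP$.

\begin{lem}\label{grad}
Let $U_1,U_2$ be convex, and let $w$ be bounded with $u+w$ admissible. Then
\begin{equation}\label{dJ}
\lim_{\theta\downarrow0}\frac{J(u+\theta w)-J(u)}{\theta}=\E\int_0^T\langle H_v(t,u(t)),w(t)\rangle dt .
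\end{equation}
\end{lem}

\begin{proof}
First let $\eta>0$, and let $\Sigma$ be the full diffusion matrix with respect to $(W,\beta)$. The coefficients are $C^1$ and Lipschitz in the state, and $|\Sigma_vw|\le C(1+|x|)$. The classical convex variation \cite[Section 3]{Z} therefore applies at each point $u+\theta w$. The difference quotients converge in $\Sp\times\Sp\times\Hp$ to the solution of
\begin{align*}
dx^1&=(b_xx^1+b_{x_\delta}x^1_\delta+b_vw)dt+(\Sigma_xx^1+\Sigma_{x_\delta}x^1_\delta+\Sigma_vw)\,d(W,\beta),\\
-dy^1&=\E[f_xx^1+f_yy^1+f_zz^1+f_{y_{\delta^+}}y^1_{\delta^+}+f_vw\,|\W_t]\,dt-z^1dW,
\end{align*}
with $y^1(T)=\E[G_xx^1(T)|\W_T]$ and zero initial and terminal paths. Apply It\^o's formula to $\langle\tilde q,x^1\rangle+\langle p,y^1\rangle$ and take expectations. The conditioning on $\W_t$ can be removed because $p,y^1,z^1$ are $\W_t$-adapted. The delayed and anticipated terms cancel after a time shift. We obtain
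\begin{equation}\label{dJeta}
\frac{d}{d\theta}J^\eta(u+\theta w)=\E\int_0^T\Big\langle b_v^\tau\tilde q+\sigma_v^\tau\tilde k+\sum_{j\ge1}\frac{s_\eta(x_j)\tilde h_{jj}}{2\sqrt{c_j}}\,\partial_vc_j-f_v^\tau p+l_v,\ w\Big\rangle dt,
\end{equation}
where all processes correspond to $(\eta,u+\theta w)$.

As $(\eta,\theta)\to(0,0)$, the right side of \eqref{dJeta} converges to that of \eqref{dJ}. Indeed, Lemmas \ref{ex} and \ref{shift} cover all terms except those containing $\tilde k_j$ or $\tilde h_{jj}$ with $j\ge1$. For these we use \eqref{weak}. The factor $\partial_v\sigma_j/\sqrt\chi$ is bounded by $C\sqrt\chi$, so it converges in $\Hp$ to a limit that vanishes on $\{x_j=0\}$. The factor $s_{\eta_n}/\sqrt\chi=\sqrt{(1+x_j^n)\lambda_n}$ converges in $\Hp$ to $\sqrt{1+x_j}$.

For each $\theta\in(0,1]$ choose $0<\eta\le\theta$ so that $|J^\eta-J|\le\theta^2$ at $u$ and at $u+\theta w$. By the mean value theorem, the quotient in \eqref{dJ} differs by at most $2\theta$ from the derivative \eqref{dJeta} at some point of $(0,\theta)$. This proves \eqref{dJ}.
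\end{proof}

We now restore the index of the player. Conditional expectations given $\G_t^i$ are taken under $dt\otimes d\PP$ with respect to the $\G^i$-progressive $\sigma$-field, on each set $\{|u_i|\le N\}$.

\begin{theorem}\label{main}
Let H1--H3 hold and let $u$ be a Nash equilibrium point for \eqref{sys}. Let $H_i$ be the Hamiltonian \eqref{H} of player $i$, whose adjoint processes are uniquely determined by \eqref{p}, \eqref{adj} and \eqref{off} with $\eta=0$.

\noindent(a) If $U_1,U_2$ are convex, then for $i=1,2$ and every $a\in U_i$,
\begin{equation}\label{mp}
\big\langle\E[\partial_{v_i}H_i(t,u(t))\,|\G^i_t],\ a-u_i(t)\big\rangle\le0\qquad\text{a.e., a.s.}
\end{equation}
(b) Let $U_1,U_2$ be arbitrary and let $\sigma$ be independent of $v$; the intensities $c_j$ may depend on $v$. Then for all $a_1\in U_1$ and $a_2\in U_2$, a.e., a.s.,
\[
\E[H_1(t,a_1,u_2(t))-H_1(t,u(t))\,|\G^1_t]\le0,\qquad
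\E[H_2(t,u_1(t),a_2)-H_2(t,u(t))\,|\G^2_t]\le0 .
\]
\end{theorem}

\begin{proof}
By symmetry take $i=1$. Fix $a\in U_1$ and a $\G^1$-progressive set $A\subseteq\{|u_1|\le N\}$. Let $v=(a\one_A+u_1\one_{A^c},u_2)$. This pair is admissible and $v-u$ is bounded.

(a) Lemma \ref{grad} with $w=v-u$ gives $\E\int_0^T\one_A\langle\partial_{v_1}H_1,a-u_1\rangle dt\le0$. Since $A$ and $N$ are arbitrary, \eqref{mp} follows.

(b) Introduce an auxiliary problem with control $\theta\in[0,1]$ and coefficients
\[
b^\theta=(1-\theta)\,b(t,\cdot,u(t))+\theta\,b(t,\cdot,v(t)),
\]
and likewise $c_j^\theta,f^\theta,l_1^\theta$. It satisfies H1--H3. Denote its payoff by $I$. At $\theta\equiv0$ its trajectories and adjoint processes are those of $u$, so Lemma \ref{grad} gives
\begin{equation}\label{relax}
I'(0+)=\E\int_0^T[H_1(t,v(t))-H_1(t,u(t))]dt .
\end{equation}
Fix a constant $\theta\in(0,1)$, and take deterministic $\{0,1\}$-valued functions $\theta_n(\cdot)$ converging to $\theta$ weakly in $L^2(0,T)$. Each $\theta_n$ corresponds to an admissible deviation of player 1. Hence $I(\theta_n)\le I(0)$.

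We claim that $I(\theta_n)\to I(\theta)$. Since $I^\eta\to I$ uniformly over $[0,1]$-valued controls, it suffices to prove this for fixed $\eta>0$. Take a uniform grid $(t_k)$ of mesh $\Delta$. Define $x^\Delta$ by replacing the $\beta_j$-integral over $[0,t]$ with
\[
\sum_{t_{k+1}\le t}s_\eta(x_j^\Delta(t_k))\,\zeta_{jk},\qquad\zeta_{jk}=\int_{t_k}^{t_{k+1}}\sqrt{c_j^{\theta(s)}}\,d\beta_j(s).
\]
The coefficients are globally Lipschitz, so Gronwall's inequality gives
\[
\sup_t\E|x^\Delta(t)-x^\eta(t)|^2\le C\Delta+C\sup_{|t-s|\le\Delta}\E|x^\eta(t)-x^\eta(s)|^2 .
\]
The right side tends to zero with $\Delta$, uniformly in $\theta(\cdot)$. The payoffs converge uniformly too, so we may also fix $\Delta$.

The process $x^\Delta$ is a measurable function of $W$ and the $\zeta_{jk}$, obtained by solving equations driven by $W$ on successive cells. Given $W$, the $\zeta_{jk}$ are independent centered Gaussian variables with variances $\int_{t_k}^{t_{k+1}}c_j^{\theta(s)}ds$. Thus the joint law of $(W,x^\Delta)$, and hence the payoff, is unchanged if $\zeta_{jk}$ is replaced by
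\[
\Big(\frac1\Delta\int_{t_k}^{t_{k+1}}c_j^{\theta(s)}ds\Big)^{1/2}\big(\beta_j(t_{k+1})-\beta_j(t_k)\big).
\]
After this replacement the control occurs only inside Lebesgue integrals, and there it occurs affinely. For every fixed $g\in\Hp$, weak convergence and dominated convergence give
\begin{equation}\label{chat}
\E\sup_t\Big|\int_0^t(\theta_n(s)-\theta)g(s)\,ds\Big|^2\to0 .
\end{equation}
Apply this to $g=\partial_\theta b^\theta$ and $g=\partial_\theta c_j^\theta$, evaluated along the trajectory of the constant control $\theta$. Gronwall's inequality on successive cells shows that the forward states converge in $L^2$, uniformly in $t$.

Next let $R_n$ be the integral in \eqref{chat} for $g=\E[\partial_\theta f^\theta|\W_t]$. Then $(y^{\theta_n}-y^\theta+R_n,\,z^{\theta_n}-z^\theta)$ solves an anticipated BSDE with a fixed Lipschitz constant, whose terminal data and free term tend to zero in $L^2$. So the backward states converge. The $L^1$ version of \eqref{chat}, with $g=\partial_\theta l_1^\theta$, now gives convergence of the payoffs. This proves the claim.

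It follows that $I(\theta)\le I(0)$ for all $\theta\in(0,1)$, so \eqref{relax} is nonpositive. Since $A$ and $N$ are arbitrary, (b) follows.
\end{proof}

\begin{remark}
If $K=0$, then H2 is void, $\W_t=\F_t$, and the only schedule is $\iota\equiv0$. System \eqref{sys} is then the system of \cite{Z}, and \eqref{p}--\eqref{adj} is its adjoint equation. Thus Theorem \ref{main}(a) contains \cite[Theorem 3.1]{Z}.
\end{remark}

We turn to sufficiency. The next result assumes concavity of the payoffs, whereas \cite[Theorem 3.2]{Z} assumes concavity of the Hamiltonians.

\begin{theorem}\label{ver}
Let H1--H3 hold, let $U_1,U_2$ be convex, and let $u$ be admissible. Suppose that $J_1(\cdot,u_2)$ and $J_2(u_1,\cdot)$ are concave. Then $u$ is a Nash equilibrium point if and only if \eqref{mp} holds.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{main}(a). Conversely, by separability \eqref{mp} holds for all $a$ outside a single null set. Given $v_1\in\mathcal U_1$, put $w_N=(v_1-u_1)\one_{\{|v_1-u_1|\le N\}}$. Concavity and Lemma \ref{grad} give
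\[
J_1(u_1+w_N,u_2)-J_1(u)\le\E\int_0^T\big\langle\E[\partial_{v_1}H_1|\G_t^1],w_N\big\rangle dt\le0 .
\]
Let $N\to\infty$ and use the continuity of $J_1$. The second player is treated in the same way.
\end{proof}

\section{A linear exponential case}

We show that \eqref{adj} cannot be replaced by the classical adjoint equation. Let $K=1$ and $T=1$, with no block $x_0$ and no backward component. Only the first player acts, using deterministic controls with values in $[0,1]$. Consider
\begin{equation}\label{toy}
dx=v\,dt+\sqrt x\,d\beta,\quad x(0)=0,\qquad J(v)=\E[1-e^{-x(1)}]-\int_0^1\psi v\,dt,\quad\psi(t)=\frac2{3-t}.
\end{equation}
Here and in Section 5, exponential functions of $x$ are extended to $x<0$ by their tangent at zero. Then H1--H3 hold.

\begin{pro}\label{counter}
The control $u\equiv0$ is optimal for \eqref{toy}, and its state is $x\equiv0$. Moreover:

\noindent(a) The classical maximum condition fails, whatever bounded progressive process is substituted for the derivative of $\sqrt x$ at zero.

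\noindent(b) System \eqref{adj} gives $q=\psi$, and \eqref{mp} holds with equality.

\noindent(c) Let $x^\epsilon$ be the state for $v\equiv\epsilon$. Then $x^\epsilon(1)/\epsilon$ has no weak limit in $L^1$ as $\epsilon\downarrow0$. There is a bounded functional $\zeta$ of $\beta$ such that $\epsilon\mapsto\E[\zeta x^\epsilon(1)]$ has no right derivative at zero. Thus Lemma \ref{grad} fails if the data may depend on $\beta$.
\end{pro}

\begin{proof}
For $\lambda>0$ put $\psi_\lambda(t)=\lambda/(1+\lambda(1-t)/2)$, so that $\psi_\lambda'=\psi_\lambda^2/2$ and $\psi_1=\psi$. By It\^o's formula, $\exp(-\psi_\lambda(t)x(t)-\int_t^1\psi_\lambda v\,ds)$ is a bounded martingale. Therefore
\begin{equation}\label{lap}
\E e^{-\lambda x(1)}=\exp\Big(-\int_0^1\psi_\lambda v\,dt\Big).
\end{equation}
With $I=\int_0^1\psi v\,dt$, we get $J(v)=1-e^{-I}-I\le0=J(0)$.

(a) With a bounded substitute $a(t)$, the classical equation is $-dq=ah\,dt-h\,d\beta$, $q(1)=1$. Its unique square integrable solution is $(1,0)$. The maximum condition would require $1-\psi(t)\le0$, which is false for every $t<1$.

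(b) The trajectory that defines $q(t)$ is zero up to time $t$ and has drift $\frac12$ afterwards. By \eqref{adj} and \eqref{lap}, $q(t)=\exp(-\frac12\int_t^1\psi\,ds)=\psi(t)$. Hence $H_v=q-\psi=0$.

(c) By \eqref{lap}, $\E\exp(-x^\epsilon(1)/\epsilon)=(1+1/(2\epsilon))^{-2\epsilon}\to1$. So the variables $nx^{1/n}(1)$ tend to zero in probability, while their mean is one. They are not uniformly integrable. By the Vitali--Hahn--Saks theorem, $\E[\zeta\,nx^{1/n}(1)]$ cannot converge for every bounded functional $\zeta$ of $\beta$.
\end{proof}

\section{An example in finance}

We modify the pension fund model of \cite[Section 5]{Z}. The fund is initially empty, and two sponsors contribute at rates $v_i\ge0$:
\[
dx=\big[\rho x(t)-\alpha(x(t)-x(t-\delta))+v_1+v_2\big]dt+\sqrt{cx}\,d\beta,\qquad x=0\ \text{on }[-\delta,0].
\]
Here $\rho$ is the interest rate, $\alpha\ge0$ is the rate at which the recent surplus is paid out, and $c>0$ is the intensity of an unobserved insurance risk. The sponsors have market information $\G^i_t\subseteq\W_t$. They average out the insurance risk and evaluate the market risk by a $g$-expectation:
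\[
-dy=g(t,z)dt-z\,dW,\qquad y(T)=\E[-Ae^{-\lambda x(T)}|\W_T],
\]
\[
J_i(v)=y(0)-\E\int_0^T\Big(\pi_iv_i+\frac{L_i}2v_i^2\Big)dt .
\]
The constants $\lambda,\pi_i,L_i$ are positive, and $A$ is positive, bounded and $\W_T$-measurable. The function $g$ is concave and $C^1$ in $z$, with bounded derivative and $g(t,0)=0$. Assumptions H1--H3 hold. Whenever the fund has been empty for a period $\delta$, it stays empty until a sponsor contributes.

Let $\psi$ solve the anticipated Riccati equation
\begin{equation}\label{ric}
-\psi'(t)=(\rho-\alpha)\psi(t)+\alpha\psi(t+\delta)-\frac c2\psi(t)^2,\qquad\psi(T)=\lambda,\qquad\psi=0\ \text{on }(T,T+\delta].
\end{equation}
Solving backwards on intervals of length $\delta$ shows that $\psi$ exists and is positive and bounded on $[0,T]$. For an admissible $u$, equation \eqref{p} gives $p=-\Gamma$, where $d\Gamma=\Gamma g_z(t,z)dW$ and $\Gamma(0)=1$.

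\begin{pro}
An admissible pair $u$ is a Nash equilibrium point of this game if and only if, a.e., a.s.,
\begin{equation}\label{eq}
u_i(t)=\frac1{L_i}\Big(\psi(t)\,\E\Big[\Gamma(T)A\,e^{-\int_0^T\psi(u_1+u_2)ds}\,\Big|\,\G_t^i\Big]-\pi_i\Big)^+,\qquad i=1,2 .
\end{equation}
\end{pro}

\begin{proof}
For a schedule $\iota$ put
\[
N^\iota(t)=\exp\Big(-\psi(t)x^\iota(t)-\alpha\int_{t-\delta}^t\psi(s+\delta)x^\iota(s)ds-\int_t^T\psi(u_1+u_2)ds\Big).
\]
By It\^o's formula and \eqref{ric}, $N^\iota+\frac c2\int_0^\cdot\one_{\{\iota=1\}}\psi N^\iota ds$ is a bounded martingale in the filtration $\F_t\vee\W_T$. Taking $\iota\equiv0$ gives
\begin{equation}\label{cl}
\E[e^{-\lambda x(T)}|\W_T]=e^{-\int_0^T\psi(u_1+u_2)ds}.
\end{equation}
So $y(T)$ is concave in the controls. Since $g$ is concave, the comparison theorem for BSDEs shows that $J_i$ is concave.

The process $M^\iota(t)=\E_t[\Gamma(T)AN^\iota(t)]$ has drift $-\frac c2\one_{\{\iota=1\}}\psi M^\iota$ in the filtration $(\F_t)$. Put $q^\iota=\psi M^\iota$. This family belongs to $\mathcal Q$, and $\E_t[q^{\iota[t,0]}(t+\delta)]=\psi(t+\delta)M^\iota(t)$. Where $\iota=1$, the drift of $M^\iota$ cancels the quadratic term of \eqref{ric}, so the drift of $-q^\iota$ is
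\[
(\rho-\alpha)q^\iota(t)+\alpha\,\E_t[q^{\iota[t,0]}(t+\delta)].
\]
Also $q^\iota(T)=\lambda\Gamma(T)Ae^{-\lambda x^\iota(T)}$. Hence $(q^\iota)$ solves \eqref{adj}. Finally $\partial_{v_i}H_i=q-\pi_i-L_iu_i$. By \eqref{cl}, condition \eqref{mp} is exactly \eqref{eq}, and Theorem \ref{ver} applies.
\end{proof}

In particular, leaving the fund empty is an equilibrium exactly when $\psi(t)\E[\Gamma(T)A|\G^i_t]\le\pi_i$ a.e., a.s., for both sponsors, with $\Gamma$ computed at $u=0$. The classical adjoint equation along $x\equiv0$, with the singular term dropped, would omit the quadratic term of \eqref{ric} and overstate the value of a contribution.

\end{document}
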